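\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\def\CC{\mathbb{C}}
\def\NN{\mathbb{N}}
\def\Proj{\mathbb{P}}
\def\OO{\mathcal{O}}
\def\Mc{\mathcal{M}}
\def\Cc{\mathcal{C}}
\def\Gc{\mathcal{G}}
\def\Ic{\mathcal{I}}
\def\Kc{\mathcal{K}}
\def\Tc{\mathcal{T}}
\def\ev{\mathbf{1}}
\def\<{\langle}
\def\>{\rangle}
\def\rank{\operatorname{rank}}
\def\diag{\operatorname{diag}}
\def\cost{\operatorname{cost}}

\title[Symmetric tensor decomposition with matrix pencils]{Symmetric tensor decomposition with matrix pencils:\\ a deterministic algorithm and a conditional lower bound}
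\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a deterministic algorithm that computes a shortest decomposition over $\CC$ of a symmetric tensor with integer entries as a sum of rank-one terms. No genericity is assumed.

Let $d\ge3$ be the order, $r$ a bound on the rank, and $t=\lceil r/d\rceil$. The criterion of Brachat, Comon, Mourrain and Tsigaridas asks for commuting matrices of size $r$. For $d\ge 32t$, that is, for ranks up to about $d^2/32$, we replace it by a criterion on commuting pencils of size less than $4t$. For pencils of size one this is Sylvester's theorem. Only $O(t^2)$ unknowns remain outside the reach of linear algebra, and the running time is $d^{O(t^2)}$ times a fixed polynomial in the input length. For $d<32t$ the factor $d^{O(t^2)}$ is replaced by $(rd)^{O(rt)}$.

Under the Exponential Time Hypothesis, we show that the exponent $t^2$ is optimal up to a constant factor, already for ternary forms. This holds for every sufficiently large fixed $t$, and for $r=d^{1+\alpha}$ with any fixed $0<\alpha<1$.
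\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Cumulants and higher moments of a random vector are symmetric tensors, and splitting them into rank-one terms is a standard way to identify sources or mixture components \cite{CGLM}. The same question is Waring's problem for homogeneous polynomials. In arithmetic complexity it is the reconstruction problem for sums of powers of linear forms \cite{Kayal,BSV}.

Brachat, Comon, Mourrain and Tsigaridas \cite{BCMT} extended Sylvester's method from binary forms to any number of variables. Their main theorem reduces the search for a decomposition of length $r$ to the completion of a Hankel matrix, in such a way that certain $r\times r$ matrices commute. The completion step is a polynomial system, and they leave its complexity as an open question. The method has been refined and reformulated in \cite{Nie,BT,BJR}. Polynomial time is known for generic tensors in various ranges of the rank \cite{JLV,KMW,SLK}, but these results do not cover degenerate inputs.

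Much less is known in the worst case. The problem is NP-hard for cubics \cite{Shitov}. For a form of degree $d$ and rank $r$, Kayal gave a polynomial time algorithm when $2r<d$ \cite{Kayal}. It can be derandomized, and there are analogues for high powers of nonlinear polynomials \cite{ST,KST}. In this range the decomposition is unique. Constant rank is treated in \cite{BSV}, and rank at most five is described explicitly in \cite{MO}. For tensors without symmetry there are fixed-parameter algorithms \cite{PSV,BS}, the best of which has a factor $2^{r^{O(1)}}$ in its running time. Outside these cases, the best general bound we know comes from solving for the coordinates of all the terms at once. In $n+1$ variables it has a factor $d^{O(r\min(r,n+1))}$. This is exponential in $d$ already for ternary forms of rank $d$.

In this paper we show that the cost is governed by the ratio $t=\lceil r/d\rceil$, and we find the right exponent when $r$ is subquadratic in $d$. There are three results.
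\begin{itemize}
\item For $d\ge32t$, the commutation criterion of \cite{BCMT} can be replaced by one on pencils of size less than $4t$ (Theorem~\ref{th:criterion}).
\item For $d\ge 32t$, a deterministic algorithm decides whether the rank is at most $r$, and if so finds a minimal decomposition, in time $d^{O(t^2)}$ times a fixed polynomial in the input length. If the rank is known to be at most $r$, an evaluation oracle is enough and the time is polynomial in $n$. For $d<32t$ we obtain the factor $(rd)^{O(r\min(t,n+1))}$ instead (Theorem~\ref{th:algorithm}).
\item Under the Exponential Time Hypothesis, the exponent $t^2$ cannot be improved by more than a constant factor, for large fixed $t$ and for $r=d^{1+\alpha}$ with $0<\alpha<1$. Ternary forms suffice (Theorem~\ref{th:lower}).
\end{itemize}
Under this hypothesis, the complexity at rank $d^{1+\alpha}$ is therefore $2^{\Theta(d^{2\alpha}\log d)}$, up to a polynomial in the input length. For fixed $d$ we do not improve on the direct method.

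Several ingredients are borrowed. The curve that carries the difficult part of a decomposition comes from the theorem of Bigatti, Geramita and Migliore on maximal growth \cite{BGM}. Ballico and Bernardi \cite{BB} found the first case of this phenomenon for tensors, in which the curve is a line. Describing a curve with a line bundle by polynomial matrices is the spectral correspondence of \cite{BNR}, and the choice that makes these matrices linear is that of an Ulrich sheaf \cite{ES}. The lower bound uses a Cayley--Bacharach argument in the manner of \cite{EP}, and the $k$-SUM problem as in \cite{PW}.

Section~\ref{sec:form} fixes the problem. Section~\ref{sec:hankel} isolates the part of a decomposition that a Hankel matrix recovers without completion. Section~\ref{sec:pencils} treats the remaining part and proves the criterion. The algorithm is in Section~\ref{sec:algo}, and the lower bound is in Section~\ref{sec:lower}.

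\subsection{The binary case}

We recall the statement that will be generalized (see \cite{BCMT,CS}).

\begin{theorem}[Sylvester]\label{th:sylvester}
Let $\Lambda$ be a linear form on the polynomials in $x$ of degree at most $d$, and let $f(v_0,v_1)=\Lambda((v_0+v_1x)^d)$. Then $f$ is a linear combination of $r$ powers $(v_0+\xi_iv_1)^d$ with distinct $\xi_i$ if and only if some polynomial $g$ of degree $r$ with distinct roots satisfies $\Lambda(x^ig)=0$ for $0\le i\le d-r$.
\end{theorem}

The conditions on $g$ are linear, apart from one open condition. This remains true for large $r$, when there are infinitely many decompositions. We will keep this feature while replacing $v_0+v_1x$ and $g$ by small matrices.

\subsection{Notation and preliminaries}

Let $n\ge1$ and $d\ge 3$. Put $V=\CC^{n+1}$ and $E=V^*$, and let $S=\bigoplus_j S_j$ be the symmetric algebra of $V$. Elements of $S$ are polynomial functions on $E$, and $\Proj^n$ is the space of lines in $E$. We write $\ev_z$ for evaluation at $z\in E$, and $(p\star\Lambda)(q)=\Lambda(pq)$. For $\tau\in\NN$ put $v_\tau=(1,\tau,\dots,\tau^n)\in V$. If $z\ne0$, then $v_\tau(z)=0$ for at most $n$ values of $\tau$.

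A finite scheme $Z\subset\Proj^n$ has ideal $I(Z)$ and Hilbert function $h_Z$. It is \emph{independent in degree $j$} if $h_Z(j)=\deg Z$. This property passes to subschemes and to larger $j$. It holds for $j\ge\deg Z-1$, and it holds for $j\ge a+b-2$ if $Z$ is a plane complete intersection of type $(a,b)$. A \emph{curve} is a reduced projective scheme of pure dimension one. It may be singular or reducible. The empty set counts as a curve of degree $0$.

\section{Problem formulations}\label{sec:form}

\subsection{Polynomial decomposition}

A symmetric tensor of order $d$ is a form $f$ of degree $d$ on $V$. A \emph{decomposition} of $f$ is an expression
\[
f(v)=\sum_{z\in Z}\lambda_z\,v(z)^d,\qquad \lambda_z\ne0,
\]
where $Z\subset E$ is a finite set of nonzero, pairwise non-proportional vectors. We also regard $Z$ as a subset of $\Proj^n$. The least $|Z|$ is the \emph{rank} of $f$. Any part of a minimal decomposition is a minimal decomposition of its own sum.

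If $Z$ is minimal, then $\<Z\>$ equals the span $U\subset E$ of the gradients $\nabla f(v)$. Indeed $U\subset\<Z\>$ and $f$ is a polynomial in the elements of $U$. If some $z\in Z$ were outside $U$, a projection onto $U$ killing $z$ would give a shorter decomposition.

\subsection{Decomposition using duality}

Define $f^*\in S_d^*$ by $f^*(v^d)=f(v)$. A decomposition of $f$ is then an identity $f^*=\sum\lambda_z\ev_z$ on $S_d$. In an affine chart, $f^*$ prescribes the moments of degree at most $d$ of a linear form on all polynomials. Theorem~4.2 of \cite{BCMT} concerns a set $B$ of $r$ monomials connected to $1$. It says that $f^*$ has an extension of Hankel rank $r$ with basis $B$ exactly when the missing moments can be chosen so that the Hankel matrix on $B$ is invertible and the $n$ multiplication matrices commute. The decomposition is then read from their eigenvectors, if the eigenvalues are simple. Our output has the same final shape.

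\begin{definition}
A \emph{diagonal presentation} of size $k$ of $f$ consists of a linear map $M\colon V\to\CC^{k\times k}$, a row vector $a$, a column vector $b$, and a matrix $X$ with $k$ distinct eigenvalues that commutes with every $M(v)$, such that $f(v)=a\,M(v)^d\,b$.
\end{definition}

In an eigenbasis of $X$ we have $M(v)=\diag(v(z_1),\dots,v(z_k))$ for some $z_i\in E$. Hence $f(v)=\sum a_ib_i\,v(z_i)^d$ and $\rank f\le k$. To compute a decomposition of length $k$ will mean to write $f$ as a sum of at most two forms with diagonal presentations of total size $k$, whose entries are explicit algebraic numbers. Time is counted in bit operations.

\section{Hankel operators and separated points}\label{sec:hankel}

We first apply the eigenvalue method of \cite{BCMT} to $\varphi\star f^*$, for an auxiliary form $\varphi$. No moment is missing in this computation.

\begin{proposition}\label{pr:hankel}
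Let $f^*=\sum_{z\in Z}\lambda_z\ev_z$ and $\varphi\in S_e$. Put $Z_0=\{z\in Z:\varphi(z)\ne0\}$ and $r_0=|Z_0|$. Suppose that $2s+e+1\le d$, that $\ell\in V$ has no zero on $Z_0$, and that $p_1,\dots,p_{r_0}\in S_s$ restrict to a basis of the functions on $Z_0$. Put
\[
H(v)=\bigl(f^*(\varphi\,\ell^{d-e-2s-1}\,v\,p_ip_j)\bigr)_{i,j},\qquad
h=\bigl(f^*(\varphi\,\ell^{d-e-s}p_j)\bigr)_j,
\]
\[
M_0(v)=H(\ell)^{-1}H(v),\qquad b_0=H(\ell)^{-1}h,\qquad a_0=h^{\top}\varphi(M_0)^{-1}.
\]
Then the inverses exist, the $M_0(v)$ are simultaneously diagonalizable, and
\[
a_0M_0(v)^db_0=\sum_{z\in Z_0}\lambda_zv(z)^d .
\]
\end{proposition}

\begin{proof}
Rescale so that $\ell=1$ on $Z_0$, and let $B=(p_j(z))_{z,j}$. Then $H(v)=B^{\top}\diag(\lambda_z\varphi(z)v(z))B$ and $h=B^{\top}(\lambda_z\varphi(z))_z$. It follows that $M_0(v)=B^{-1}\diag(v(z))B$, that $b_0=B^{-1}(1,\dots,1)^{\top}$, and that $a_0=(\lambda_z)_z^{\top}B$.
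\end{proof}

We want to choose $\varphi$ so that the points it kills lie on something small. The next proposition is a consequence of \cite{BGM}. We include a proof of the exact form that we use.

\begin{proposition}\label{pr:curve}
Let $Z\subset\Proj^n$ be a set of at most $td$ points, where $d\ge32t$. There is a curve $C$ of degree $e<4t$, contained in the linear span of $Z\cap C$, such that $Z\setminus C$ is independent in degree $\lfloor(d-e-1)/2\rfloor$.
\end{proposition}

\begin{proof}
Let $\Delta(j)=h_Z(j)-h_Z(j-1)$. This is the Hilbert function of $S/(I(Z),\ell)$ for a general linear form $\ell$, and its values add up to $|Z|$. So $\Delta(j)<4t$ for some $j$ with $4t\le j\le4t+d/4$. By Macaulay's theorem \cite[Theorem~4.2.10]{BH}, a Hilbert function whose value in degree $j$ is at most $j$ is non-increasing from there on. Let $s\ge j$ be the first index with $\Delta(s+1)=\Delta(s)$, and call this value $\varepsilon$. Then
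\[
\varepsilon<4t\le s,\qquad s+\varepsilon\le j+\Delta(j)<8t+d/4\le d/2 .
\]
It suffices to find a suitable $C$ of degree at most $\varepsilon$ with $Z\setminus C$ independent in degree $s-1$. If $\varepsilon=0$, take $C=\emptyset$.

Suppose $\varepsilon>0$. Let $J$ be the ideal generated by $I(Z)_s$, and let $X\supset Z$ be its scheme. Let $H=\{\ell=0\}$ be a general hyperplane. The Hilbert function of $S/(J,\ell)$ is $\varepsilon$ in degree $s$. In degree $s+1$ it is at least $\Delta(s+1)=\varepsilon$, and at most $\varepsilon$ by Macaulay's theorem. By Gotzmann's persistence theorem \cite[Theorem~4.3.3]{BH}, it equals $\varepsilon$ in all degrees $i\ge s$. So $X\cap H$ is finite of length $\varepsilon$. The one-dimensional components of $X$, taken reduced, form a curve $C$ of degree at most $\varepsilon$.

For $i\ge s$ the scheme $X\cap H$ is independent in degree $i$. Comparing codimensions, we see that $J_i$ maps onto $H^0(\Ic_{X\cap H,H}(i))$. The exact sequence
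\[
0\to\Ic_X(i-1)\to\Ic_X(i)\to\Ic_{X\cap H,H}(i)\to0
\]
then shows that $H^1(\Ic_X(i-1))\to H^1(\Ic_X(i))$ is injective. By Serre vanishing, $H^1(\Ic_X(s-1))=0$. Each $z\in Z\setminus C$ is an isolated point of $X$. So some $q_z\in S_{s-1}$ is nonzero at $z$ and vanishes at all other points of $X$. This proves the independence.

Finally, let $v\in V$ vanish on $Z\cap C$, and let $c\in C$. Take $q\in S_{s-1}$ with $q(c)\ne0$. After subtracting multiples of the $q_z$, we may assume that $q$ vanishes on $Z\setminus C$. Then $vq\in I(Z)_s$ vanishes on $C$, so $v(c)=0$.
\end{proof}

\begin{lemma}\label{le:phi}
Let $C$ be a curve of degree $e$, and let $Z_0$ be a set of at most $r$ points outside $C$. There are integers $0\le\tau_1,\tau_2,\tau_3\le nr(e+1)$ and a form $\varphi$ of degree $e$ in $v_{\tau_1},v_{\tau_2},v_{\tau_3}$ such that $\varphi$ vanishes on $C$, while $\varphi$ and $v_{\tau_1}$ have no zero on $Z_0$.
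\end{lemma}

\begin{proof}
If $C$ is empty take $\varphi=1$, and if $Z_0$ is empty take $\varphi=0$. Otherwise let $\Sigma$ be the union of the cones over $C$ with vertices in $Z_0$. Its components have dimension at most two, and their degrees add up to at most $re$. By B\'ezout's theorem, this bound persists under hyperplane sections. So we can choose the $\tau_i$ in turn, each hyperplane containing no component of the preceding intersection, and the first one missing $Z_0$. The three forms have no common zero on $\Sigma$. They therefore map $C$ to a plane curve of degree at most $e$ that misses the image of $Z_0$. Multiply its equation by a power of $v_{\tau_1}$ to reach degree $e$.
\end{proof}

When $d$ is small we use a linear space in place of a curve. Bounds of the following kind also follow from the splitting theorem of \cite{LP}.

\begin{proposition}\label{pr:subspace}
Let $Z\subset\Proj^n$ be finite and $q\ge1$. There is a subspace $U\subset E$ with $\dim U\le|Z|/q$ such that $Z\setminus U$ is independent in degree $2q$.
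\end{proposition}

\begin{proof}
Choose $U$ to maximize $|Z\cap U|-q\dim U$. The maximum is nonnegative, which bounds $\dim U$. Every $A\subset Z\setminus U$ satisfies $|A|\le q\dim\<A\>$. By the Rado--Horn theorem \cite{Horn}, this condition means that $Z\setminus U$ is a union of $q$ linearly independent sets.

Let $A$ be one of these sets, and let $z\in Z\setminus U$. If $z\notin\<A\setminus\{z\}\>$, one hyperplane covers $A\setminus\{z\}$ and avoids $z$. Otherwise pick $y\in A$ that occurs in the expansion of $z$. Neither $A\setminus\{y\}$ nor $\{y\}$ spans $z$, so two hyperplanes suffice. Thus a product of at most $2q$ linear forms separates $z$ from the rest of $Z\setminus U$.
\end{proof}

\section{Truncated Hankel operators and matrix pencils}\label{sec:pencils}

Let $\Mc=\CC[x]^e$, and let $\Mc_k$ be its subspace of vectors of degree at most $k$. A \emph{pencil} is an $e\times e$ matrix with entries of degree at most one in $x$. For a matrix $G$ with columns $g_j\in\Mc_{\delta_j}$, put
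\[
W_k(G)=\<x^ig_j:\ i+\delta_j\le k\>\subset\Mc_k .
\]

\begin{definition}\label{de:pencil}
A \emph{pencil decomposition} of $f$, of size $e$ and length $r_1$, consists of a linear family $(Y_v)_{v\in V}$ of commuting pencils, a vector $u\in\CC^e$, a linear form $\Lambda$ on $\Mc_d$, and a matrix $G$ with columns $g_j\in\Mc_{\delta_j}$, where $\delta_1+\dots+\delta_e=r_1$, such that
\begin{enumerate}
\item[(i)] $f(v)=\Lambda(Y_v^du)$ for all $v\in V$;
\item[(ii)] $\Lambda$ vanishes on $W_d(G)$;
\item[(iii)] $G\Mc$ is stable under every $Y_v$;
\item[(iv)] $\det G$ has degree $r_1$ and distinct roots.
\end{enumerate}
By convention, the zero form has a pencil decomposition of size and length $0$.
\end{definition}

Condition (ii) says that each column of $G$ lies in the kernel of a block Hankel matrix built from $\Lambda$. For $e=1$ and $Y_v=v_0+v_1x$, we recover the conditions of Theorem~\ref{th:sylvester}.

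\begin{proposition}\label{pr:quotient}
Assume (i), (ii), (iii) and $\deg\det G=r_1$. Let $\varpi\colon\Mc\to\Mc/G\Mc$ be the quotient map, and let $M(v)$ be the operator induced by $Y_v$.
\begin{enumerate}
\item The kernel of $\varpi$ on $\Mc_k$ is $W_k(G)$. For $k\ge r_1$, the space $\Mc_k$ maps onto $\Mc/G\Mc$, which has dimension $r_1$.
\item There is a linear form $a$ with $a\circ\varpi=\Lambda$ on $\Mc_d$. For any such $a$ we have $f(v)=aM(v)^d\varpi(u)$.
\item If (iv) holds, then $\rank f\le r_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
The coefficients of $x^{\delta_j}$ in the $g_j$ form an invertible matrix, since its determinant is the coefficient of $x^{r_1}$ in $\det G$. Hence $\deg\sum q_jg_j=\max(\deg q_j+\delta_j)$, which identifies the kernel. The quotient has dimension $\deg\det G=r_1$. For $k\ge r_1$ this is also the codimension of $W_k(G)$ in $\Mc_k$. This proves (1), and (2) follows from (i)--(iii). Under (iv), multiplication by $x$ on the quotient has distinct eigenvalues and commutes with the $M(v)$. So we have a diagonal presentation.
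\end{proof}

The converse is the central step. The additional properties (a)--(c) are what will keep the number of unknowns quadratic in $e$.

\begin{proposition}\label{pr:pencil}
Suppose that $f$ has a decomposition on $r_1$ points of a curve $C$ of degree $e$, where $1\le e\le d$. Then $f$ has a pencil decomposition of size $e$ and length $r_1$. It can be chosen, together with a pencil $Y$ and a matrix $Y'$ with entries of degree at most two, so that the following hold.
\begin{enumerate}
\item[(a)] The space $\Cc(Y)$ of pencils commuting with $Y$ has dimension at most $2e$ and contains every $Y_v$. We have $Y_v=0$ exactly when $v$ vanishes on $C$.
\item[(b)] The map $v^d\mapsto Y_v^du$ extends to an embedding of $S_d/I(C)_d$ in $\Mc_d$, of codimension at most $\binom e2$.
\item[(c)] Let $\Gc$ be the vector space of matrices $\tilde G$ with $j$-th column in $\Mc_{\delta_j}$ such that $Y\tilde G=\tilde GY'$ and $\Lambda(W_d(\tilde G))=0$. For any spanning family $G_1,\dots,G_p$ of $\Gc$, there are $\xi,\xi',c\in\CC$ such that
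\[
\tilde G=\sum_{j=1}^p(\xi^j+c\,\xi'^j)\,G_j
\]
satisfies (iii), its determinant has degree $r_1$, and the $Y_v$ are simultaneously diagonalizable on $\Mc/\tilde G\Mc$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The projection.} Let $\tilde C$ be the normalization of $C$, a disjoint union of smooth connected curves $C_i$ of genus $\gamma_i$. Let $\OO(1)$ be the pull-back of the hyperplane bundle, of degree $e_i$ on $C_i$. Choose one preimage of each point of the decomposition. These form a reduced divisor $D$ of degree $r_1$.

Take general $\ell_0,\ell_1,\ell_2\in V$, and put $x=\ell_1/\ell_0$ and $y=\ell_2/\ell_0$. Then $\pi=(\ell_0:\ell_1)\colon\tilde C\to\Proj^1$ is finite of degree $e$. It is injective on $D$, and $\infty\notin\pi(D)$. The function $y$ takes $e$ distinct values on a general fibre. Hence $1,y,\dots,y^{e-1}$ is a basis over $\CC(x)$ of the ring $\Kc$ of rational functions on $\tilde C$. We scale the points of the decomposition so that $\ell_0=1$ on them.

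\emph{The line bundle.} Let $L$ be a line bundle on $\tilde C$ which on each $C_i$ is general of degree $\gamma_i-1+e_i$. A general line bundle of any degree on $C_i$ has $h^0=0$ or $h^1=0$. We may assume this on $C_i$ for all the twists $L(k)$ and $L(k)(-D)$, since it is automatic for all but finitely many $k$. As $\chi(L(-1))=0$ on each $C_i$, we get $\pi_*L\cong\OO^e$. A bundle on $\Proj^1$ with two summands whose degrees differ by at least two has a twist with $h^0\ne0$ and $h^1\ne0$. So
\[
\pi_*\bigl(L(-D)\bigr)\cong\bigoplus_{j=1}^e\OO(-\delta_j),
\]
where the $\delta_j$ that come from the same $C_i$ differ by at most one. This is a subsheaf of $\OO^e$ of colength $r_1$. Hence $\delta_j\ge0$ and $\sum\delta_j=r_1$.

\emph{The pencil decomposition.} Identify $\Mc$ with the sections of $L$ over $\pi^{-1}(\mathbb A^1)$, so that $\Mc_k=H^0(L(k))$. Multiplication by $v\in V$ is a map $\OO^e\to\OO(1)^e$, that is, a pencil $Y_v$. These pencils commute. The bundle $L$ is globally generated because $\pi_*L$ is. So we can choose $u\in H^0(L)=\CC^e$ with no zero on $D$, and not identically zero on any $C_i$. Put
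\[
\Lambda(w)=\sum_{z\in D}\lambda_z\,(w/u)(z),
\]
and let $G$ be the matrix of the inclusion $\pi_*(L(-D))\subset\pi_*L$. Conditions (i)--(iii) are immediate. As a binary form of degree $r_1$, the determinant of $G$ has divisor $\pi_*D$. This gives (iv).

\emph{Properties (a) and (b).} Put $Y=Y_{\ell_2}$. For two distinct general values of $x$, the matrix $Y(x)$ has distinct eigenvalues, so its centralizer has dimension $e$. A pencil is determined by its values at these two points. This gives the bound in (a), and the rest of (a) is clear. The map in (b) is $p\mapsto pu$, whose kernel is $I(C)_d$. Its image contains the vectors $x^iy^ju$ with $j<e$ and $i+j\le d$. They are linearly independent, and there are $e(d+1)-\binom e2$ of them.

\emph{Property (c).} Let $Y'$ be the matrix of multiplication by $\ell_2$ on $\bigoplus\OO(-\delta_j)$. It is block diagonal, with one block for each $C_i$. Its $(j,k)$ entry has degree at most $\delta_k-\delta_j+1$, which is at most $2$ inside a block. We have $YG=GY'$, so $G\in\Gc$.

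An element $\tilde G$ of $\Gc$ is a morphism $\pi_*(L(-D))\to\pi_*L$ that commutes with $y$. Since $\Kc=\CC(x)[y]$, it is multiplication by a rational function. So it is given by a section of $\OO(D)$. In this way $\Gc$ is a linear system that contains the divisor $D$. Its base divisor $B$ satisfies $B\le D$, so $B$ is reduced and misses $\pi^{-1}(\infty)$.

Put $G(\xi)=\sum_j\xi^jG_j$. These sections span $\Gc$. Choose $\xi$ so that $G(\xi)$ is nonzero on every $C_i$. Then choose $\xi'$ so that, at each of the finitely many zeros of $G(\xi)$, the section $G(\xi')$ vanishes exactly to the order prescribed by $B$. The two sections then have common divisor $B$. On each $C_i$ their ratio is constant or is a separable map to $\Proj^1$. So for general $c$, the divisor $\tilde D$ of $\tilde G=G(\xi)+cG(\xi')$ is reduced and misses $\pi^{-1}(\infty)$.

The determinant of $\tilde G$ has divisor $\pi_*\tilde D$, so it has degree $r_1$ in $x$. The module $\tilde G\Mc$ consists of the sections vanishing on $\tilde D$, so it is stable under the $Y_v$. The quotient is the direct sum of the fibres of $L$ at the points of $\tilde D$, and each $Y_v$ acts on each fibre by a scalar.
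\end{proof}

\begin{theorem}\label{th:criterion}
Let $r\ge1$ and $t=\lceil r/d\rceil$, and assume $d\ge32t$. A form $f$ of degree $d$ has rank at most $r$ if and only if there are $e<4t$, $r_0+r_1\le r$, $\varphi\in S_e$ and a splitting $f=f_0+f_1$ such that
\begin{enumerate}
\item $f_0$ has a decomposition on $r_0$ points, which are independent in degree $\lfloor(d-e-1)/2\rfloor$ and at which $\varphi$ does not vanish;
\item $\varphi\star f_1^*=0$, and $f_1$ has a pencil decomposition of size $e$ and length $r_1$.
\end{enumerate}
In that case $f_0$ is obtained from $f$ and $\varphi$ by the formulas of Proposition~\ref{pr:hankel}.
\end{theorem}

\begin{proof}
The conditions are sufficient by Proposition~\ref{pr:quotient}. Conversely, let $Z$ be a minimal decomposition. Take $C$ from Proposition~\ref{pr:curve} and $\varphi$ from Lemma~\ref{le:phi}. Let $f_0$ and $f_1$ be the sums over $Z\setminus C$ and $Z\cap C$. If $C\neq\emptyset$, apply Proposition~\ref{pr:pencil} to $f_1$. The last claim holds because the formulas involve only $\varphi\star f^*=\varphi\star f_0^*$.
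\end{proof}

\subsection{An example}

Let $f=v_0^{d-2}v_1v_2$ with $d\ge4$. Take
\[
Y_v=\begin{pmatrix}v_0+v_1x&v_2x\\ v_2x&v_0+v_1x\end{pmatrix},\qquad
u=\begin{pmatrix}1\\0\end{pmatrix},\qquad
G=\begin{pmatrix}x^{d-1}-3&1\\1&x^{d-1}-3\end{pmatrix}.
\]
Let $\Lambda$ be the coefficient of $x^2$ in the second coordinate, divided by $d(d-1)$. Then (i) holds. With $\delta_1=\delta_2=d-1$, condition (ii) says that $G$ has no term in $x$ or $x^2$. The matrix $G$ commutes with $Y_v$, and $\det G=(x^{d-1}-2)(x^{d-1}-4)$. So $2\times2$ matrices give a decomposition of length $2d-2$, which is the rank of $f$ \cite{CCG}. The criterion of \cite{BCMT} uses matrices of size $2d-2$ here.

\section{Symmetric tensor decomposition algorithm}\label{sec:algo}

Fix $r\ge1$ and $t=\lceil r/d\rceil$. The input $f$ has integer coefficients of bit size at most $\beta$. We call a quantity \emph{small} if it is $(rd)^{O(1)}$, and \emph{moderate} if it is $(n\beta)^{O(1)}(rd)^{O(t)}$. All implied constants are absolute.

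\subsection{Removing the generic choices}

Write $K_\sigma$ for the matrix $(\sigma^{ij})_{i,j\geq1}$, truncated to the size required by the context. The following lemma is due to Gabizon and Raz \cite{GR}.

\begin{lemma}\label{le:condense}
Let $A$ have $N$ columns, and let $K_\sigma$ be of size $N\times m$. Then $\rank(AK_\sigma)=\min(m,\rank A)$ for all but at most $m^2N$ values of $\sigma$.
\end{lemma}

\begin{proof}
Let $\mu=\min(m,\rank A)$. Keep $\mu$ independent rows of $A$ and the first $\mu$ columns of $K_\sigma$, and expand the determinant by the Cauchy--Binet formula. The minor of $K_\sigma$ on rows $i_1<\dots<i_\mu$ has degree $\sum_j j\,i_j\le m^2N$. Among the column bases of $A$, the one chosen greedily from the right dominates all others term by term. So it contributes the only term of top degree.
\end{proof}

\begin{lemma}\label{le:test}
One can construct a set $\Tc\subset\mathbb Z^{n+1}$, of moderate cardinality and bit size, with the following property. No nonzero form of rank at most $8td$ and of degree $j$, where $d/4\le j\le d$, vanishes on $\Tc$.
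\end{lemma}

\begin{proof}
Put $\rho=8td$ and $m=129t$. Let $\Tc$ consist of the vectors $K_\sigma c$ with $c\in\{0,\dots,d\}^m$ and $1\le\sigma\le\rho^2m^2(n+1)+1$. Let $g$ be a form as in the statement, with minimal decomposition $Z$. Apply Lemma~\ref{le:condense} to $Z$ and to its pairs. For some $\sigma$ in our range, the row vectors $zK_\sigma$ are pairwise non-proportional and span a space of dimension $\min(m,\dim\<Z\>)$. It is enough to show that the form $g\circ K_\sigma$ is nonzero, since it then cannot vanish on the grid.

If $\dim\<Z\>\le m$, the map $z\mapsto zK_\sigma$ is injective on $\<Z\>$, and the claim is clear. Otherwise $\rho>m$, so $d\ge17$ and $q=\lfloor(j-1)/2\rfloor\ge d/16$. Apply Proposition~\ref{pr:subspace} to the vectors $zK_\sigma$. The subspace $U$ has dimension at most $128t<m$, so one of the vectors lies outside it. This vector is separated from all the others by a form of degree $2q+1\le j$. Its $j$-th power therefore cannot cancel in $g\circ K_\sigma$.
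\end{proof}

\subsection{The algorithm}

We use three conventions.
\begin{itemize}
\item To \emph{guess} an integer is to try all its possible values. The integers $\sigma$ and $\tau$ run over a moderate range, large enough for Lemmas~\ref{le:phi} and~\ref{le:condense}. Each occurrence is a separate guess.
\item To \emph{condense} a family of vectors to $m$ vectors is to multiply its matrix by $K_\sigma$, with $m$ columns and a guessed $\sigma$. If the span has dimension at most $m$, some guess preserves it.
\item Linear systems are solved with the Moore--Penrose inverse, after guessing the rank $\varrho$ of the matrix $A$. Write $\det(I+\lambda\bar A^{\top}A)=\sum c_j\lambda^j$. If the guess is right, then $c_\varrho\ne0$, and the Cayley--Hamilton theorem gives (see \cite{Decell})
\begin{equation}\label{eq:pinv}
A^+=c_\varrho^{-1}\sum_{j<\varrho}(-1)^{\varrho-1-j}c_j\,(\bar A^{\top}A)^{\varrho-1-j}\bar A^{\top}.
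\end{equation}
The projector onto $\ker A$ is $I-A^+A$.
\end{itemize}
The word \emph{unknown} refers to a complex number, stored as two real indeterminates. The steps below compute rational functions of these indeterminates. A step that concerns a part of size $0$ is skipped.

\begin{algorithm}[\textsc{Decomposition with pencils}]\label{al:main}\

\noindent\textbf{Input:} a form $f$ of degree $d$, and a bound $r$. \textbf{Output:} a minimal decomposition of $f$, if $\rank f\le r$.
\begin{enumerate}
\item Guess $r_0,r_1\ge0$ with $r_0+r_1\le r$. If $d\ge32t$, guess $e<4t$. Otherwise put $e=1$. Put $s=\lfloor(d-e-1)/2\rfloor$.

\item Guess $\tau_1,\tau_2,\tau_3$ and put $\ell=v_{\tau_1}$. If $d\ge32t$, let $\varphi$ be a form of degree $e$ in $v_{\tau_1},v_{\tau_2},v_{\tau_3}$ with unknown coefficients. Otherwise let $\varphi=K_\sigma c\in V$, with $c\in\CC^r$ unknown. Condense $(v^s)_{v\in\Tc}$ to $p_1,\dots,p_{r_0}$. Compute $M_0,a_0,b_0$ as in Proposition~\ref{pr:hankel}.

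\item Put $f_1(v)=f(v)-a_0M_0(v)^db_0$. Condense $(\nabla f_1(v))_{v\in\Tc}$ to $\gamma_1,\dots,\gamma_m\in E$. Here $m=2e$ if $d\ge32t$, and $m=\min(9t,n+1)$ otherwise.

\item If $d<32t$, let $z_1,\dots,z_{r_1}$ be unknown combinations of the $\gamma_i$. Put $M_1(v)=\diag(v(z_i))$, let $a_1,b_1$ have all entries $1$, and go to step 9.

\item Take an unknown pencil $Y$ and an unknown $u\in\CC^e$. Condense the columns of the projector onto $\Cc(Y)$ to $2e$ pencils. Let $Y_1,\dots,Y_{2e}$ be unknown combinations of them, and put $Y_v=\sum_iv(\gamma_i)Y_i$.

\item Consider the linear system $\Lambda(Y_v^du)=f_1(v)$, $v\in\Tc$, for $\Lambda\in\Mc_d^*$. Condense the columns of the projector onto its kernel to $\binom e2$ vectors. Let $\Lambda$ be the Moore--Penrose solution plus an unknown combination of these vectors.

\item Guess $\delta_1,\dots,\delta_e\ge0$ with sum $r_1$. Take an unknown matrix $Y'$ with entries of degree at most two. Let $G_1,\dots,G_p$ be the columns of the projector onto $\Gc$. Put $G=\sum_j(\xi^j+c\,\xi'^j)G_j$, with $\xi,\xi',c$ unknown.

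\item Put $k=d+r$, and condense the monomial basis of $\Mc_k$ to $w_1,\dots,w_{r_1}$. Invert the square matrix formed by the $w_i$ and the generators of $W_{k+1}(G)$. The first $r_1$ rows of the inverse define $\varpi\colon\Mc_{k+1}\to\CC^{r_1}$. Let $M_1(v)$ have columns $\varpi(Y_vw_i)$, put $b_1=\varpi(u)$, and solve $a_1\varpi=\Lambda$ on $\Mc_d$.

\item For $i=0,1$ put $X_i=M_i(v_\tau)$, with $\tau$ guessed. Look for values of the unknowns such that no denominator vanishes, each $X_i$ has distinct eigenvalues and commutes with $M_i(v)$ for $v$ in a basis of $V$, and
\begin{equation}\label{eq:check}
f(v)=a_0M_0(v)^db_0+a_1M_1(v)^db_1\qquad\text{for all }v\in\Tc .
\end{equation}
\end{enumerate}
Among the guesses that succeed, return one with $r_0+r_1$ least.
\end{algorithm}

\begin{theorem}\label{th:algorithm}
Let $d\ge3$, $r\ge1$ and $t=\lceil r/d\rceil$. Put
\[
\kappa=t^2\quad\text{if }d\ge32t,\qquad\qquad \kappa=r\min(t,n+1)\quad\text{otherwise}.
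\]
Let $f$ be a form of degree $d$ in $n+1$ variables with integer coefficients of bit size at most $\beta$.
\begin{enumerate}
\item If $f$ is given by an evaluation oracle and has rank at most $r$, then its rank and a minimal decomposition over $\CC$ can be computed deterministically in time $(n\beta)^{O(1)}(rd)^{O(\kappa)}$.
\item If $f$ is given by the list of all its coefficients, of total length $L$, then one can decide deterministically whether $\rank f\le r$, and if so compute a minimal decomposition, in time $L^{O(1)}(rd)^{O(\kappa)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (2) we add to $\Tc$ the vectors of $\NN^{n+1}$ with coordinate sum $d$. No nonzero form of degree $d$ vanishes on them, and their number is that of the coefficients. Moderate quantities may then include a factor $L^{O(1)}$.

\emph{Every solution is a decomposition.} At a solution of step 9, the right side of \eqref{eq:check} is a form of rank at most $r_0+r_1$. In case (1) its difference with $f$ has rank at most $2r$. In both cases the difference vanishes on $\Tc$, so it is zero.

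\emph{Some guess succeeds with $r_0+r_1=\rank f$.} Let $Z$ be a minimal decomposition, with $|Z|\le r$. We split it as $Z_0\sqcup Z_1$ and take $r_i=|Z_i|$.

If $d\ge32t$, take $C$ from Proposition~\ref{pr:curve}, $Z_1=Z\cap C$, and $\varphi$ from Lemma~\ref{le:phi}. If $6\le d<32t$, take $U$ from Proposition~\ref{pr:subspace} with $q=\lfloor(d-2)/4\rfloor\ge d/9$, and $Z_1=Z\cap U$. Take for $\varphi$ a linear form vanishing on $U$ and at no point of $Z_0$. By Lemma~\ref{le:condense}, it has the same values on $Z$ as some $K_\sigma c$. If $d\le5$, take $Z_1=Z$. In the last two cases $\dim\<Z_1\>\le\min(9t,n+1)$.

If $Z_0$ is not empty, it is independent in degree $s$, and $s\ge d/4$. By Lemma~\ref{le:test}, the $v^s$ with $v\in\Tc$ span the functions on $Z_0$. So Proposition~\ref{pr:hankel} applies in step 2, and $f_1$ is the sum over $Z_1$. The first derivatives of $f_1$ in any direction have rank at most $r$. By Lemma~\ref{le:test} again, its gradients on $\Tc$ span the same space as all its gradients, namely $\<Z_1\>$. If $d<32t$, step 4 can therefore reproduce $Z_1$, with the weights absorbed in the $z_i$.

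Suppose $d\ge32t$ and $Z_1\ne\emptyset$. Apply Proposition~\ref{pr:pencil} to $f_1$ and $C$, and give $Y,Y',u,\delta_j$ the values found there. Since $C$ and $Z_1$ have the same span, (a) shows that $v\mapsto Y_v$ embeds the dual of $\<Z_1\>$ in $\Cc(Y)$. So $\dim\<Z_1\>\le2e$, the $\gamma_i$ span $\<Z_1\>$, and step 5 can reproduce the family $Y_v$.

By (b), the space $S_d/I(C)_d$ has dimension at most $e(d+1)\le8td$. Every linear form on it is thus a combination of at most $8td$ evaluations at points of $C$. By Lemma~\ref{le:test}, the $v^d$ with $v\in\Tc$ span this space. So the kernel in step 6 has dimension at most $\binom e2$, and that step can reproduce $\Lambda$.

In step 7 we choose $\xi,\xi',c$ as in (c). By Proposition~\ref{pr:quotient}, for a suitable $\sigma$ the $w_i$ give a basis of $\Mc/G\Mc$. Step 8 then computes the quotient map and the induced operators in this basis, and $f_1(v)=a_1M_1(v)^db_1$.

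In all cases, each family $M_i(v)$ is now simultaneously diagonalizable. Its $r_i$ joint eigenvalues are distinct elements of $E$, since otherwise $f$ would have a shorter decomposition. Some $\tau\le nr^2$ separates them, and step 9 succeeds.

\emph{Cost.} For $d\ge32t$, the objects $\varphi$, $Y$, $u$, $(Y_i)$, $\Lambda$, $Y'$ and $G$ involve
\[
\tbinom{e+2}2+2e^2+e+4e^2+\tbinom e2+3e^2+3=O(t^2)
\]
unknowns. For $d<32t$ there are at most $r+rm$. So there are $O(\kappa)$ real indeterminates in both cases. The number of guesses is moderate: there are at most $(r+1)^e$ choices of the $\delta_j$, and a bounded number of other guesses, each in a moderate range.

The algorithm needs $f^*$ only on products of powers of at most six integer vectors. Such a value is a multiple of a coefficient of $f$ restricted to their span, and it is found by interpolation from a small number of evaluations. In step 3, the derivative of $a_0M_0(v)^db_0$ in a direction $w$ is computed as $d\,a_0M_0(w)M_0(v)^{d-1}b_0$. This is correct at the values considered above.

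For a fixed guess, the computation has a bounded number of stages. Each stage either evaluates a moderate number of polynomial expressions of small degree in earlier results, or applies \eqref{eq:pinv} to a matrix with a small number of columns. Keep all results over a common denominator. A stage multiplies degrees by a small factor and keeps bit sizes moderate. Hence all numerators and denominators have small degree and moderate bit size. Each has $(rd)^{O(\kappa)}$ coefficients, so they can be expanded within the stated time.

Combine the equations of step 9 into one by summing squared moduli. Combine the bounded number of inequations, including the two discriminants, by taking the squared modulus of their product. We then use \cite[Theorem~13.22]{BPR}. For a bounded number of integer polynomials of degree at most $\Delta$ in $k$ real variables, it computes algebraic points realizing all their realizable sign conditions, in time $\Delta^{O(k)}$ times a fixed polynomial in the bit size. Here $\Delta$ is small and $k=O(\kappa)$. As $\kappa\ge t$, the theorem follows.
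\end{proof}

When $d\ge32t$ we have $r\le d^2$, so $(rd)^{O(\kappa)}=d^{O(t^2)}$. When $d<32t$ we have $r<32t^2$, so $\kappa\le32t^2\min(t,n+1)$. This gives the following.

\begin{corollary}\label{co:regimes}
In the settings of Theorem~\ref{th:algorithm}, and up to a fixed polynomial in $n\beta$ or $L$, the running time is
\begin{enumerate}
\item $O(d^{O(t^2)})$ for each fixed $t$;
\item $2^{O(d^{2\alpha}\log d)}$ for $r\le d^{1+\alpha}$, where $0<\alpha<1$ is fixed;
\item $(rd)^{O(nt^2)}$ for all $r$.
\end{enumerate}
\end{corollary}

\section{Ternary forms and optimality of the exponent}\label{sec:lower}

From now on $n=2$. A plane curve of degree $e$ has about $e^2/2$ coefficients. We build forms whose rank records whether such a curve can pass through many points of a given set. We then encode about $e^2$ independent choices in that question.

\subsection{Rank and plane curves}

Let $X\subset\Proj^2$ be a nonempty finite scheme whose local rings are of the form $\CC[s]/(s^\mu)$ with $\mu\ge2$. Let $\Lambda_X$ be a linear form on $H^0(\OO_X(d))$ that is nonzero on the socle at every point. Let $P$ be a finite set of points disjoint from $X$, and define $f$ by
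\begin{equation}\label{eq:hard}
f^*=\Lambda_X+\sum_{p\in P}\ev_p .
\end{equation}
For a curve $\Gamma\supset X$ of degree $e$, put
\[
\cost(\Gamma)=e(d+3-e)-\deg X+|P|-2|P\cap\Gamma| .
\]
Recall that curves are reduced.

\begin{proposition}\label{pr:cost-lower}
Suppose that $X$ is independent in degree $\lfloor d/2\rfloor$ and that $\rank f+|P|+\deg X<d^2/8$. Then some curve $\Gamma\supset X$ of degree at most $\lceil d/2\rceil$ satisfies $\cost(\Gamma)\le\rank f$.
\end{proposition}

\begin{proof}
Let $Z$ be a minimal decomposition, and work in an affine chart containing $X$, $P$ and $Z$. The linear form
\[
\Lambda=\Lambda_X+\sum_{p\in P}\ev_p-\sum_{z\in Z}\lambda_z\ev_z
\]
is defined on all polynomials, and it vanishes on those of degree at most $d$. Let $W$ be the scheme defined by the ideal $\{q:q\star\Lambda=0\}$. At a point of $X$, adding an evaluation does not change $\Lambda_X$ on the socle, because $\mu\ge2$. So $W=X\sqcup W'$, with $W'\subset P\cup Z$ reduced. Both $W'\setminus P$ and $P\setminus W'$ are contained in $Z$. Hence
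\begin{equation}\label{eq:count}
|Z|\ge\deg W-\deg X+|P|-2|P\cap W'| .
\end{equation}

Put $j=\lceil d/2\rceil$. Since $\deg W<d^2/8<\binom{j+2}2$, the space $I(W)_j$ is nonzero. Let $\gamma$ be the greatest common divisor of its elements, and let $e\le j$ be its degree. For $i\le j$, every element of $I(W)_i$ is divisible by $\gamma$. So $h_W(i)\ge ei-e(e-3)/2$ for $i=j$ and for $i=d-j$. The pairing $\Lambda(qq')$ is nondegenerate on $\OO_W$, and the images of $S_j$ and $S_{d-j}$ are orthogonal for it. Therefore
\begin{equation}\label{eq:degW}
\deg W\ge h_W(j)+h_W(d-j)\ge e(d+3-e).
\end{equation}

We claim that $\gamma\star\Lambda=0$. This is clear if $e=j$. Otherwise $\gamma\star\Lambda$ is annihilated by two coprime forms of degree $j-e$. So it factors through their complete intersection, which is independent in degree $2(j-e)-2\le d-e$. It also vanishes in degree at most $d-e$, so it is zero.

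Let $\gamma_0$ be the squarefree part of $\gamma$. It vanishes on $W'$, so $\gamma_0\star\Lambda$ factors through $\OO_X$. This linear form vanishes in degree at most $d-e\ge\lfloor d/2\rfloor$, so it is zero too. Thus the curve $\Gamma=\{\gamma_0=0\}$ contains $W$. The function $e(d+3-e)$ increases for $e\le j$. The result now follows from \eqref{eq:count} and \eqref{eq:degW}.
\end{proof}

\begin{proposition}\label{pr:cost-upper}
Let $\Gamma\supset X$ be a curve of degree $e\le d$ that is smooth along $T=X\cup(P\cap\Gamma)$. Suppose that the divisor $2T$ of $\Gamma$ is independent in degree $d+2-e$. Then $\rank f\le\cost(\Gamma)$.
\end{proposition}

\begin{proof}
Let $\gamma$ be an equation of $\Gamma$, and let $g$ be a form of degree $d+3-e$ prime to $\gamma$. By the global residue theorem \cite[Chapter~5]{GH}, for every $q\in S_d$ the residues of $q\,\Omega/(\gamma g)$ at the points of $\{\gamma=g=0\}$ add up to zero. Here $\Omega$ is the standard generator of $\omega_{\Proj^2}(3)$.

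At a smooth point of $\Gamma$ with local parameter $s$, the residue is that of $(q/g)\,\omega$ on $\Gamma$, where $\omega$ is $ds$ times a unit independent of $q$ and $g$. Suppose $g=s^\mu\varepsilon(s)$ with $\varepsilon$ a unit. Then the residue is a linear form on $\CC[s]/(s^\mu)$ that depends only on $g$ modulo $s^{2\mu}$. Every linear form that is nonzero on $s^{\mu-1}$ arises in this way.

We can therefore prescribe $g$ on $2T$ so that it cuts out $T$ there, and so that the residues along $T$ add up to $\Lambda_X+\sum_{p\in P\cap\Gamma}\ev_p$. By the independence assumption such a $g$ exists, and the ideal of $2T$ is generated in degrees at most $d+3-e$. By Bertini's theorem, a general such $g$ meets $\Gamma\setminus T$ transversally, in $e(d+3-e)-\deg T$ smooth points. The residue theorem expresses $\Lambda_X+\sum_{p\in P\cap\Gamma}\ev_p$ on $S_d$ through the evaluations at these points. Adding the points of $P\setminus\Gamma$ gives a decomposition of length at most $\cost(\Gamma)$.
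\end{proof}

\subsection{Encoding a sum}

An instance of $k$-SUM consists of nonempty sets $A_1,\dots,A_k\subset\{0,\dots,R\}$, each of size at most $N$, and a target $\theta\in\{0,\dots,R\}$, where $R\ge1$. It is solvable if $\theta=a_1+\dots+a_k$ for some $a_l\in A_l$.

\begin{proposition}\label{pr:reduction}
Let $b\ge1$, $k=b(2b+1)$ and $d\ge50bN$. From an instance of $k$-SUM one can compute, in time $(d\log 2R)^{O(1)}$, a ternary form $f$ of degree $d$ with integer coefficients and an integer $r\le6bd$, such that $\rank f\le r$ if and only if the instance is solvable.
\end{proposition}

\begin{proof}
Put $m=2b+1$ and $e=5b$. Use coordinates $(w:x:y)$, with affine chart $w=1$.

\emph{The lines.} For $1\le i\le m$, let $L_i$ be the line $y=ix-i^2$, parametrized by $x$. The lines $L_i$ and $L_j$ meet at $x=i+j$. No three of the lines $L_1,\dots,L_m,\{w=0\}$ are concurrent. So forms of a given degree on these lines that agree at the intersection points glue to a section on the union. Such a section extends to a ternary form, because line bundles on $\Proj^2$ have $H^1=0$.

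For $i\neq j$ put $\mu_{ij}=2$ if $j-i\in\{1,\dots,b\}$ modulo $m$, and $\mu_{ij}=1$ otherwise. Then $\mu_{ij}+\mu_{ji}=3$. Define
\[
N_i(x)=\prod_{j\ne i}(x-i-j)^{\mu_{ij}},\qquad
\kappa_i=\prod_{j=1}^e(i+j),\qquad
H_0(s)=\prod_{j=1}^{e-m}(s+j),\qquad
\omega_i=(-1)^i\binom{m-1}{i-1}\frac{\kappa_i}{H_0(i)} .
\]
The polynomial $N_i$ has degree $3b$, and $\omega_i$ is a nonzero integer. Put
\[
Q=100\,kR\max_i|\omega_i|,\qquad \Theta=\theta+\sum_{l=1}^kQ^{2l},\qquad c_1=\Theta/\omega_1,\qquad c_2=\dots=c_m=0 .
\]
By gluing, there is a rational form $F$ of degree $e$ with
\[
F(0,x,y)=\prod_{j=1}^e(y+jx),\qquad F|_{L_i}=\kappa_iN_i(x)\,(x^{2b}-c_ix^{2b-2}).
\]

\emph{The scheme $X$.} At the point $q_j=(0:1:-j)$, take the scheme with local ideal $(F,w^3)$ if $1\le j\le e-m$, and $(F,w^2)$ if $e-m<j\le e$. Call their union $X_\infty$. For each pair with $\mu_{ij}=2$, add the subscheme of $L_i$ of length two at $L_i\cap L_j$. This defines $X$. It lies in the complete intersection $\{F=w^3L_1\cdots L_m=0\}$, where $L_i$ also denotes an equation of the line. So it is independent in degree $e+m+1\le\lfloor d/2\rfloor$.

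\emph{The set $P$ and the form.} Split the indices $1,\dots,k$ into $m$ blocks of size $b$. For each $l$ in block $i$ and each $a\in A_l$, put in $P$ the two points of $L_i$ with $w=1$ and
\[
x=\pm\sqrt{(Q^{2l}+a)/\omega_i}\,.
\]
These points are distinct and have $|x|>2m$, so each lies on only one of the lines and none lies in $X$. Define $f$ by \eqref{eq:hard}, where $\Lambda_X$ takes the coefficient of $s^{\mu-1}$ at each point, for a rational local parameter $s$. Summing over the two signs gives rational moments, so $f$ has rational coefficients. We clear denominators, which does not change the rank. All of this takes the stated time. Put
\[
r=e(d+3-e)-\deg X+|P|-4k .
\]
Since $|P|\le2kN\le6b^2N$ and $d\ge50bN$, we have $r\le6bd$ and $r+|P|+\deg X\le ed+4kN<d^2/8$.

\emph{Curves of least degree through $X$.} A form that vanishes on $X_\infty$ lies in the ideal $(F,w^2)$. So a curve containing $X_\infty$ has degree at least $e$. If its degree is $e$, it has an equation $\gamma=F+w^2\psi$.

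Put $H(s)=\psi(0,1,s)$, a polynomial of degree at most $e-2$, and $h_i=H(i)$. The conditions at the points $q_j$ say that $H_0$ divides $H$. The quotient then has degree at most $m-2$. Taking the $(m-1)$-th finite difference, we see that numbers $h_1,\dots,h_m$ come from such an $H$ exactly when
\begin{equation}\label{eq:relation}
\sum_i\omega_ih_i/\kappa_i=0 .
\end{equation}
The other conditions imposed by $X$ say that $N_i$ divides $\gamma|_{L_i}$ for all $i$. The polynomial $\psi|_{L_i}$ has degree at most $e-2$, and its coefficient of $x^{e-2}$ is $h_i$. Hence
\begin{equation}\label{eq:restriction}
\gamma|_{L_i}=\kappa_iN_i(x)R_i(x),\qquad R_i=x^{2b}-(c_i-h_i/\kappa_i)\,x^{2b-2}+\text{lower terms}.
\end{equation}

\emph{A solution gives $\rank f\le r$.} Let $\sum a_l=\theta$. Put $R_i=\prod_l\bigl(x^2-(Q^{2l}+a_l)/\omega_i\bigr)$, the product being over block $i$. Define $h_i$ by the second formula in \eqref{eq:restriction}. Then
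\[
\sum_i\omega_ih_i/\kappa_i=\Theta-\sum_l(Q^{2l}+a_l)=0,
\]
so a suitable $H$ exists. The polynomials $\kappa_iN_iR_i-F|_{L_i}$ have degree at most $e-2$, vanish at the points $L_i\cap L_j$, and have coefficient $h_i$ at $x^{e-2}$. So they glue with $H$ to a form $\psi$ of degree $e-2$.

Let $\Gamma=\{F+w^2\psi=0\}$. It is reduced, because it meets $w=0$ in $e$ distinct points. It contains $X$ and exactly $2k$ points of $P$. At each point of $T=X\cup(P\cap\Gamma)$, its equation has a simple root on one of our $m+1$ lines, so $\Gamma$ is smooth there. The divisor $2T$ lies in the complete intersection of $\Gamma$ with $(w^3L_1\cdots L_m)^2=0$. So it is independent in degree $e+2m+4\le d+2-e$. Proposition~\ref{pr:cost-upper} gives $\rank f\le\cost(\Gamma)=r$.

\emph{If $\rank f\le r$, there is a good curve of degree $e$.} Proposition~\ref{pr:cost-lower} gives a curve $\Gamma\supset X$ of degree $e+j\le\lceil d/2\rceil$, where $j\ge0$, with $\cost(\Gamma)\le r$. The lines $L_i$ miss $X_\infty$. So at most $j$ of them are components of $\Gamma$, and each of these carries at most $2bN$ points of $P$. Any other $L_i$ meets $X$ in length $3b$, so it carries at most $2b+j$ points of $P\cap\Gamma$. Thus $|P\cap\Gamma|\le2k+j(m+2bN)$, and
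\[
\cost(\Gamma)-r\ \ge\ j\,(d+3-2e-j)-2j\,(m+2bN)\ \ge\ j\,(20bN-10bN).
\]
Hence $j=0$ and $|P\cap\Gamma|\ge2k$. So all $2b$ roots of each $R_i$ in \eqref{eq:restriction} are distinct points of $P$. By \eqref{eq:relation} and \eqref{eq:restriction}, these roots $\eta$ satisfy
\begin{equation}\label{eq:newton}
\sum_{R_i(\eta)=0}\eta=0\quad\text{for each }i,\qquad\qquad
\sum_i\omega_i\sum_{R_i(\eta)=0}\eta^2=2\Theta .
\end{equation}

\emph{The good curve gives a solution.} Let $n_l\le2b$ be the number of these roots that come from $A_l$. The second equation in \eqref{eq:newton} gives $\bigl|\sum_l(n_l-2)Q^{2l}\bigr|\le2kR$. Since $Q\ge100kR$, the last nonzero term would dominate the sum and violate this bound. So $n_l=2$ for all $l$. The first equation now reads
\[
\sum_{l\text{ in block }i}\Bigl(\pm\sqrt{Q^{2l}+a_l}\ \pm\sqrt{Q^{2l}+a'_l}\Bigr)=0,\qquad a_l,a_l'\in A_l .
\]
A term with equal signs has absolute value between $2Q^l$ and $4Q^l$. A term with opposite signs is zero if $a_l=a'_l$. Otherwise its absolute value lies between $1/(4Q^l)$ and $R/(2Q^l)$. If some term had equal signs, the last such term would dominate the sum. So all terms have opposite signs. If one of them were nonzero, the first such term would dominate. So $a_l=a'_l$ for all $l$, and the second equation in \eqref{eq:newton} becomes $\sum a_l=\theta$.
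\end{proof}

\subsection{The lower bound}

The Exponential Time Hypothesis (ETH) states that, for some $\delta_0>0$, no deterministic algorithm solves 3-SAT on $\nu$ variables in time $O(2^{\delta_0\nu})$. We use it through the sparsification lemma \cite{IPZ} and the textbook reduction from 3-SAT to Subset Sum. Together they give a $\delta>0$ such that Subset Sum on $\nu$ numbers of $O(\nu)$ bits cannot be solved in time $O(2^{\delta\nu})$.

\begin{theorem}\label{th:lower}
Assume ETH. Consider the problem of deciding whether a ternary form of degree $d$ with integer coefficients, given by a list of length $L$, has rank at most $r$ over $\CC$.
\begin{enumerate}
\item There is $c>0$ such that, for every sufficiently large fixed $t$, no deterministic algorithm solves the instances with $r\le td$ in time $O(L^{ct^2})$.
\item For every fixed $0<\alpha<1$, no deterministic algorithm solves the instances with $r\le d^{1+\alpha}$ in time $L^{O(1)}2^{o(d^{2\alpha}\log d)}$.
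\end{enumerate}
\end{theorem}

\begin{proof}
Take a Subset Sum instance on $\nu$ numbers. Split the numbers into $k$ groups of size at most $\log_2N$, and let $A_l$ be the set of subset sums of group $l$. This gives an equivalent instance of $k$-SUM with $\log R=O(\nu)$.

(1) Let $t\ge12$ and $b=\lfloor t/6\rfloor$, so that $k=b(2b+1)\ge t^2/72$. Take $N=2^{\lceil\nu/k\rceil}$ and $d=50bN$. Proposition~\ref{pr:reduction} produces an instance with $r\le td$. For fixed $t$, both the time of the reduction and $L$ are at most $2^{c_1\nu/k}\nu^{O(1)}$, with $c_1$ an absolute constant. An algorithm as in (1) would solve Subset Sum in time $(2^{c_1\nu/k}+2^{72cc_1\nu})\nu^{O(1)}$. This contradicts ETH if $72cc_1<\delta$ and $t$ is so large that $c_1/k<\delta$.

(2) For large $d$ put $b=\lfloor d^\alpha/6\rfloor$ and $N=\lfloor d/(50b)\rfloor$. Then $k\lfloor\log_2N\rfloor=\Theta(d^{2\alpha}\log d)$. Choose the least such $d$ for which this number is at least $\nu$. Then $d^{2\alpha}\log d=O(\nu)$, the reduction takes time $\nu^{O(1)}$, and $r\le6bd\le d^{1+\alpha}$. An algorithm as in (2) would solve Subset Sum in time $2^{o(\nu)}$.
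\end{proof}

The two parts match parts (1) and (2) of Corollary~\ref{co:regimes}.

\section{Conclusions and future work}

For $d\ge32\lceil r/d\rceil$, the completion step of \cite{BCMT} reduces to a search over $O(\lceil r/d\rceil^2)$ parameters. They describe a curve, two line bundles on it, and the freedom left in extending the moments to these bundles. Everything else is linear algebra of the kind used for binary forms. Under ETH, the resulting exponent has the right order for large fixed $\lceil r/d\rceil$ and for $r=d^{1+\alpha}$ with $0<\alpha<1$.

Some questions remain. When $r>d^2$ and the number of variables is unbounded, our exponent is $O(r^2/d)$, and we do not know whether $O(r^2/d^2)$ can be reached. The proof of Proposition~\ref{pr:pencil} uses the normalization of a reduced curve, so it does not apply to the generalized decompositions of \cite{BCMT}. Finally, the algorithm is exact and its constants are large. We have not studied its numerical behaviour.

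\end{document}
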